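# Feedback against the asymmetry in a collective flashing ratchet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sawtooth potential acting on $N$ Brownian particles is switched on whenever it would push their center of mass forward, but its teeth favor the opposite direction. We solve the large-$N$ limit for ensembles that start near a Boltzmann profile at any finite temperature above that of the bath, and for times up to any fixed power of $N$. The switch chatters. In a time of order $N^{2/3}$ the ensemble settles in a Boltzmann profile more than twice as hot as the bath, whose temperature does not depend on the degree of asymmetry. The current is then asymptotic to a constant times $N^{-2/3}$, in place of the $N^{-1/2}$ proposed earlier. The temperature and the constant are both determined by a relay driven by fractional Brownian motion of index $1/4$.

---

A flashing ratchet turns thermal motion into a current by switching a periodic potential on and off [1,2]. If the switch ignores the particles, the direction of the current comes from the shape of the potential. If it responds to their positions, the controller has a preferred direction of its own.

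Cao, Dinis and Parrondo [3] introduced the collective version of this device, with the rule that maximizes the instantaneous velocity of the center of mass. From approximations and simulations they found a current of order $1/\ln N$ when the sawtooth helps the controller, and of order $N^{-1/2}$ when it is symmetric. Improved rules [4] and an experiment [5] followed. The closest work to ours is that of Feito and Cao [6], who considered a sawtooth that opposes the controller. They noticed that the potential is then on only for very short intervals, and concluded that the current again decays as $N^{-1/2}$.

In this Letter we ask what state the ensemble occupies during this rapid switching. A potential $V$ that is on for a fraction $\beta$ of the time acts like $\beta V$. The mean force vanishes in the Boltzmann profile of $\beta V$ for *every* $\beta$, so mean-field theory leaves $\beta$ undetermined. We prove that, for ensembles started near one of these profiles with $0<\beta<1$ and followed for polynomially long times, fluctuations select a single value. The current in the selected state is of order $N^{-2/3}$.

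Several ingredients are known. Chattering of this kind is called sliding motion [7]. Noise-induced drift was computed by Simpson and Kuske for finite-dimensional sliding motion [8], and by Katzenberger for manifolds of equilibria [9]. The index $1/4$ for independent particles crossing a point goes back to Harris and to Dürr, Goldstein and Lebowitz [10].

Take the period, the friction coefficient and the thermal energy as units. The model of [3] is

$$
dx_i=\alpha_tF(x_i)\,dt+\sqrt2\,dW_i,\qquad \alpha_t=\Theta(f_t),\qquad f_t=\frac1N\sum_{i=1}^NF(x_i(t)).\tag{1}
$$

Here the $W_i$ are independent Brownian motions, $\Theta$ is the indicator of $[0,\infty)$, and $F=-V'$. The periodic potential $V$ rises linearly from $0$ to $V_0>0$ on $[0,a]$ and falls linearly to $0$ on $[a,1]$. The drift is bounded, so (1) has a unique strong solution [11].

We assume throughout that $1/2<a<1$, which is the opposing case. Put $b=1-a$ and $\Delta=V_0/(ab)$, so that $F$ jumps by $-\Delta$ at $0$ and by $\Delta$ at $a$. Let $\mu_t$ be the empirical distribution of the positions modulo $1$, and let $x_{\rm cm}=N^{-1}\sum x_i$. Let $\rho_\beta\propto e^{-\beta V}$ be the normalized Boltzmann profile, and write $h=\beta V_0/2$. Then

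$$
\rho_\beta(0)-\rho_\beta(a)=2h,\qquad \rho_\beta(0)+\rho_\beta(a)=2h\coth h .
$$

The exponent can be guessed as follows. In a short time $t$, particles crossing the two kinks change $f$ by about $N^{-1/2}t^{1/4}$, while the switch pushes $f$ toward zero by about $t$. The two effects balance when $t$ and $f$ are of order $N^{-2/3}$. This suggests the local model

$$
dY=[\beta-\Theta(Y)]\,du+dB(u),\tag{2}
$$

where $B$ is a two-sided fractional Brownian motion with $E[B(u)-B(u')]^2=|u-u'|^{1/2}$. Lemma 1 below constructs its stationary solution $Y_\beta$. Define $M(\beta)=E\,Y_\beta(0)^+$, a function that contains no parameter of the ratchet, and

$$
\Lambda(\beta)=\left[\frac{16\,\Delta^2h\coth^2h}{\pi(2a-1)}\right]^{1/3},\qquad
\kappa(\beta)=\frac{(2a-1)V_0}{4h^2}\left(1-\frac{h^3\cosh h}{\sinh^3h}\right).\tag{3}
$$

Comparing the Taylor coefficients of $\sinh^3h$ and $h^3\cosh h$ shows that $\kappa>0$. The slow evolution will be

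$$
\frac{d\beta}{d\tau}=\frac{\Lambda(\beta)}{\kappa(\beta)}\left\{\frac{2h}{\sinh2h}\Big[(1-\beta)M(\beta)+\beta M(1-\beta)\Big]-M(\beta)\right\}.\tag{4}
$$

Its rest points are the solutions of

$$
\frac{M(1-\beta)}{M(\beta)}=1+\frac1\beta\left(\frac{\sinh\beta V_0}{\beta V_0}-1\right).\tag{5}
$$

**Theorem.** *Fix $V_0>0$, $1/2<a<1$ and $0<\beta_0<1$. Equation (5) has exactly one root $\beta_*$ in $(0,1)$. Equation (4) has a unique solution with $\beta(0)=\beta_0$, and it tends monotonically to $\beta_*$.*

*Suppose that the initial positions satisfy $\mu_0\to\rho_{\beta_0}$ weakly as $N\to\infty$. Let $t_N$ be bounded by a fixed power of $N$, with $t_N/N^{2/3}\to\tau\in(0,\infty]$. Then, in probability,*

$$
\mu_{t_N}\to\rho_{\beta(\tau)},\qquad
\frac1{t_N}\int_0^{t_N}\alpha_t\,dt\to\frac1\tau\int_0^\tau\beta(s)\,ds,
$$

$$
N^{2/3}\,\frac{x_{\rm cm}(t_N)-x_{\rm cm}(0)}{t_N}\to\frac1\tau\int_0^\tau\Lambda(\beta(s))M(\beta(s))\,ds.\tag{6}
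$$

*For $\tau=\infty$ the three limits are $\rho_{\beta_*}$, $\beta_*$ and $v_*=\Lambda(\beta_*)M(\beta_*)>0$.*

**Corollary.** *The duty ratio $\beta_*$ is independent of $a$ and smaller than $1/2$, and*

$$
v_*=\frac{K(V_0)}{[a^2(1-a)^2(2a-1)]^{1/3}}\tag{7}
$$

*for a function $K$ of $V_0$ alone. As $V_0\to0$, $\beta_*\to1/2$ and $K\asymp V_0^{1/3}$. As $V_0\to\infty$, $\beta_*V_0\sim\frac13\ln V_0$ and $K=V_0^{-1/3+o(1)}$.*

Thus, with $N\to\infty$ taken first, the feedback lowers a tall barrier to a logarithmic effective height. The coefficient of the current tends to zero for both weak and strong potentials.

We first treat the local model. We then show that the family of profiles $\rho_\beta$ is locally attracting, and finally compute the drift along it.

A solution of (2) means a path $Y$ such that $Y-B$ is Lipschitz with derivative $\beta-\alpha$, where $0\le\alpha\le1$, $\alpha=1$ almost everywhere on $\{Y>0\}$, and $\alpha=0$ almost everywhere on $\{Y<0\}$.

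**Lemma 1.** *Let $0<\beta<1$. Almost surely, (2) has exactly one solution $Y_\beta$ on $\mathbb R$ with $\liminf_{u\to-\infty}|Y(u)|<\infty$. It is stationary, it is a measurable function of $B$, and $E\,Y_\beta(0)^-=M(1-\beta)$. The function $M$ is positive, continuous and strictly increasing. As $\beta\to0$,*

$$
M(\beta)=\beta^{1+o(1)},\qquad M(1-\beta)\asymp\beta^{-1/3}.\tag{8}
$$

*Proof.* We use a backward construction in the manner of Loynes [12]. For $c>0$ put

$$
H_c(u)=\sup_{r\ge0}\big(|B(u)-B(u-r)|-cr\big).
$$

This process is stationary and ergodic. It has all moments by Fernique's theorem, and $H_c(0)$ is distributed as $c^{-1/3}H_1(0)$. A centered Gaussian measure on a separable Banach space charges every ball about the origin. Using the norm $\sup_r|B(-r)|/(1+r)$, we get $P(H_c(0)<\eta)>0$ for every $\eta>0$. Hence $\liminf_{u\to-\infty}H_c(u)=0$ almost surely.

The distance between two solutions cannot increase. A solution starting from $Y(-n)=0$ exists, by smoothing $\Theta$ and using the Arzelà–Ascoli theorem. Looking back to its last zero gives

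$$
-H_\beta\le Y\le H_{1-\beta}.
$$

A subsequence as $n\to\infty$ therefore converges to a solution on $\mathbb R$ with the same bounds.

Any solution with finite lower limit obeys these bounds too, since a solution without zeros on a negative half-line diverges at $-\infty$. Two such solutions come arbitrarily close in the remote past, so they coincide. Thus the whole sequence converges, and $Y_\beta$ is stationary and adapted to the increments of $B$. Reflection gives the formula for $E\,Y_\beta(0)^-$. Compactness and uniqueness give continuity of $Y_\beta(0)$ in $\beta$, and dominated convergence gives that of $M$.

Given the increments before time $-r$, the variable $B(0)-B(-r)$ is Gaussian with variance proportional to $r^{1/2}$ [13]. The drift over this interval is at most $r$, so $P(Y_\beta(0)=0)\le Cr^{3/4}$ for every $r$, and this probability vanishes. Stationarity then forces $P(Y_\beta(0)>0)=\beta$. Comparison gives $Y_\beta\le Y_{\beta'}$ for $\beta<\beta'$. It follows that $M$ is positive and strictly increasing.

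Now let $\beta\le1/2$. Hölder's inequality gives $M(\beta)\le C_p\beta^{1-1/p}$ for every $p>1$. For the converse, add to the noise a smooth bump supported in $[-1,1]$ with value $2$ at $0$. This raises $Y_\beta(0)$ by at least $1$. The Cameron–Martin theorem and Hölder's inequality give $\beta\le C_pP(Y_\beta(0)>1)^{1-1/p}$, which proves the first part of (8).

Finally, $M(1-\beta)\le EH_\beta(0)=C\beta^{-1/3}$. The inequality $Y(0)\le Y(-r)+B(0)-B(-r)+\beta r$, with $r=\beta^{-4/3}$, gives $M(1-\beta)\ge c\beta^{-1/3}-M(\beta)$. ∎

The left side of (5) therefore decreases strictly from $\infty$ to $0$ and equals $1$ at $\beta=1/2$. The right side increases from $1$. So there is one root, it lies below $1/2$, and it tends to $1/2$ as $V_0\to0$. The right side of (4) is continuous, positive below $\beta_*$ and negative above it. This gives forward uniqueness and monotone convergence.

As $V_0\to\infty$, Eq. (5) forces $\beta_*\to0$, and (8) gives

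$$
\frac{\sinh\beta_*V_0}{\beta_*V_0}=\beta_*^{-1/3+o(1)}.
$$

Hence $\beta_*V_0\sim\frac13\ln(1/\beta_*)\sim\frac13\ln V_0$. Substitution in (3) completes the proof of the Corollary. It remains to prove (6).

We turn to the linear response of a Boltzmann profile. Fix a compact interval $J\subset(0,1)$ whose interior contains $\beta_0$ and $\beta_*$. All estimates below are uniform in $\beta\in J$.

For a periodic function, $\|\varphi\|_{BV}$ is the supremum norm plus the total variation. For a function that is Lipschitz on each slope, $\|\varphi\|_{PL}$ is the supremum norm plus the two Lipschitz constants, and $[\varphi]_z$ is its jump at the kink $z\in\{0,a\}$. We write $X(\varphi)=\int\varphi\,dX$. For a signed measure $X$ of zero mass, put $\|X\|=\sup\{|X(\varphi)|:\|\varphi\|_{BV}\le1\}$. Then

$$
\|X\|\le\sup_{\rm arcs}|X({\rm arc})|\le3\|X\|.
$$

Let $P_t$ be the semigroup generated by $\partial_x^2+\beta F\partial_x$, which is self-adjoint with respect to $\rho_\beta$. Put $D_t\varphi=(P_t\varphi)'$, and let $G_t$ be the periodic heat kernel of $\partial_x^2$. For $\|\varphi\|_{BV}\le1$ and $m=0,1,2$,

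$$
\|\partial_t^mD_t\varphi\|_{L^1}+t^{1/2}\|\partial_t^mD_t\varphi\|_{BV}+t\,\|\partial_t^mD_t\varphi\|_{PL}\le Ct^{-m}e^{-ct},\tag{9}
$$

$$
\|\partial_t^m(D_t\varphi-G_t*d\varphi)\|_{L^1}\le Ct^{1/2-m}\qquad(t\le1).\tag{10}
$$

These are standard parabolic estimates. Indeed, $u_t=D_t\varphi$ satisfies

$$
u_t=G_t*d\varphi+\beta\int_0^tG'_{t-s}*(Fu_s)\,ds.
$$

Iteration converges in $L^1$ and $L^\infty$, also for $t$ in a complex sector, and each step gains a factor $|t|^{1/2}$. Cauchy's formula bounds the time derivatives. The spatial bounds follow by interpolation from $(u'+\beta Fu)'=\partial_tu$, and the decay for $t\ge1$ follows from the spectral gap.

The response function $k_\varphi(t)=\rho_\beta(FD_t\varphi)$ decays exponentially and satisfies

$$
|k_\varphi(0)|+\int_0^\infty e^{ct}|k'_\varphi|\,dt\le C\|\varphi\|_{BV},\qquad
|k_\varphi^{(m)}(t)|\le Ct^{1/2-m}e^{-ct}\|\varphi\|_{PL}\quad(m=1,2).\tag{11}
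$$

To see this, use (10) for $t\le1$ to write

$$
k'_\varphi(t)=\sum_z[F\rho_\beta]_z\int G_t'(x-z)\,d\varphi(x)+O(t^{-1/2}),
$$

and similarly for $k''_\varphi$. The first bound holds because $\int_0^1|G'_t(x)|\,dt$ is bounded in $x$. The second holds because $G_t'$ vanishes at $0$, is exponentially small at $\pm a$, and has $L^1$ norm $O(t^{-1/2})$.

Write $k=k_F$. At a kink, $G_t*(F\rho_\beta)$ tends to the mean of the two one-sided values. Hence

$$
k(0)=-g,\qquad g=(2a-1)\Delta^2h>0.
$$

So the switch opposes changes of $f$, which is the cause of the chattering. Stability of the rest of the profile depends on the zeros of the Laplace transform $\hat k$.

**Lemma 2.** *In $\operatorname{Re}s\ge0$, the function $\hat k(s)$ has a simple zero at $0$ and no other zero.*

*Proof.* By duality, $\hat k(s)=\Delta[U(a)-U(0)]$, where $U$ is the periodic $C^1$ solution of

$$
sU-U''+\beta FU'=F\rho_\beta.
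$$

Use the coordinate $y=V/V_0-1/2$ on both slopes, so that $\partial_x=\ell^{-1}\partial_y$ with $\ell=a$ or $\ell=-b$. Set

$$
U=-\frac{V_0h}{s\sinh h}\,e^{-hy}\psi .
$$

On each slope, $\psi-e^{-hy}/\ell$ solves $w''=(h^2+\ell^2s)w$.

Put $Q_1(z)=q\tanh(q/2)$ and $Q_2(z)=q\coth(q/2)$, where $q^2=h^2+z$, and

$$
\mathcal S_j=\frac{Q_j(a^2s)}a+\frac{Q_j(b^2s)}b,\qquad
\mathcal D_j=\frac{Q_j(a^2s)-Q_j(0)}{a^2}-\frac{Q_j(b^2s)-Q_j(0)}{b^2}.
$$

Let $\psi_e\pm\psi_o$ be the values of $\psi$ at $y=\pm1/2$. Continuity of $U'$ at the kinks reads

$$
\mathcal S_1\psi_e-\frac h{ab}\psi_o=\mathcal D_1\cosh\frac h2,\qquad
\mathcal S_2\psi_o-\frac h{ab}\psi_e=-\mathcal D_2\sinh\frac h2 .
$$

Solving these equations gives

$$
\hat k(s)=\frac{\Delta V_0h}{s}\;\frac{\mathcal D_1[\mathcal S_2-\mathcal S_2(0)]+\mathcal D_2[\mathcal S_1-\mathcal S_1(0)]}{\mathcal S_1\mathcal S_2-\mathcal S_1(0)\mathcal S_2(0)}.
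$$

The partial fraction expansions of $\tanh$ and $\coth$ give

$$
Q_j(z)-Q_j(0)=\sum_n\frac{c_nz}{z+\omega_n},\qquad \omega_n=h^2+n^2\pi^2,\quad c_n=\frac{4n^2\pi^2}{\omega_n},
$$

where $n\ge1$ runs over the integers with the parity of $j$. With the same ranges of summation, define

$$
e_n=\frac{c_n}{(a^2s+\omega_n)(b^2s+\omega_n)},\qquad E_j=\sum_ne_n,\qquad \tilde E_j=\sum_n\omega_ne_n .
$$

Since $a+b=1$, we have $\mathcal D_j=-(a-b)s^2E_j$ and $\mathcal S_j-\mathcal S_j(0)=s(ab\,sE_j+\tilde E_j)$. Therefore

$$
\hat k(s)=-\frac{g\,ab\,s^2E_1E_2}{\mathcal S_1\mathcal S_2-\mathcal S_1(0)\mathcal S_2(0)}\left(2ab\,s+\frac{\tilde E_1}{E_1}+\frac{\tilde E_2}{E_2}\right).\tag{12}
$$

For real $s>0$ this is negative. At $s=0$ the denominator has a simple zero, so $\hat k$ has one too.

By conjugation it remains to consider $\operatorname{Re}s\ge0$, $\operatorname{Im}s>0$. Both $\mathcal S_j$ lie in the open first quadrant, so the denominator is nonzero. The argument of $e_n$ lies in $(-\pi,0)$ and increases with $n$. Thus $E_j\ne0$, and

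$$
\operatorname{Im}\big(\tilde E_j\overline{E_j}\big)=\sum_{n>m}(\omega_n-\omega_m)\operatorname{Im}(e_n\overline{e_m})\ge0.
$$

The last factor in (12) therefore has positive imaginary part. ∎

The zero at the origin reflects the freedom to move along the family $\rho_\beta$. To follow this motion, let $\hat\rho_\beta=e^{\beta V}/\int_0^1e^{\beta V}dx$, and let $\phi_\beta(x)=\int_0^x(1-\hat\rho_\beta)$, which is periodic. For every $\alpha$,

$$
\phi_\beta''+\alpha F\phi_\beta'=\alpha F-(\alpha-\beta)F\hat\rho_\beta,\qquad \rho_\beta(F)=\rho_\beta(F\hat\rho_\beta)=0.\tag{13}
$$

On the two slopes, $\phi_\beta$ equals $a\Phi$ and $-b\Phi$, where $\Phi=V/V_0-(e^{\beta V}-1)/(e^{2h}-1)$. Direct integration gives $\operatorname{Cov}_{\rho_\beta}(V,\phi_\beta)=\kappa(\beta)$.

Call a probability measure $\mu$ *$(\beta,\delta)$-centered* if

$$
\|\mu-\rho_\beta\|\le\delta\quad\text{and}\quad(\mu-\rho_\beta)(\phi_\beta)=0.
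$$

If $\eta=\|\mu-\rho_\beta\|$ is small, the map $\beta'\mapsto(\mu-\rho_{\beta'})(\phi_{\beta'})$ has derivative $\kappa(\beta)+O(\eta)$ at $\beta$ and bounded second derivative. Hence $\mu$ is $(\beta',C_0\eta)$-centered, for a fixed constant $C_0$ and

$$
\beta'=\beta-\frac{(\mu-\rho_\beta)(\phi_\beta)}{\kappa(\beta)}+O(\eta^2).\tag{14}
$$

**Lemma 3.** *Let $X_0$ have zero mass and satisfy $X_0(\phi_\beta)=0$. Let $A^0$ solve the Volterra equation*

$$
gA^0_t-(k'*A^0)_t=X_0(P_tF),\tag{15}
$$

*and put $X^0_t(\varphi)=X_0(P_t\varphi)+k_\varphi(0)A^0_t+(k_\varphi'*A^0)_t$. Then*

$$
|X_t^0(\varphi)|\le\varpi(t)\|X_0\|\,\|\varphi\|_{BV},
$$

*where $\varpi(t)\to0$ as $t\to\infty$, uniformly in $\beta\in J$.*

*Proof.* The function $w(t)=X_0(P_tF)$ is $O(e^{-ct}\|X_0\|)$. Equation (13) with $\alpha=\beta$ gives $\int_0^\infty w=-X_0(\phi_\beta)/\beta=0$. So $\tilde w=w+2\cdot1*w+1*1*w$ converges exponentially to a constant of size $O(\|X_0\|)$. The transform of (15) is

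$$
m(s)\,\widehat{A^0}=\widehat{\tilde w},\qquad m(s)=-(1+s)^2\,\hat k(s)/s.
$$

Now $m-g$ is the transform of $-k'-2k-1*k$. This function is integrable because $\hat k(0)=0$, and it depends continuously on $\beta$ in $L^1$ by dominated convergence. By Lemma 2, $m$ has no zero in $\operatorname{Re}s\ge0$. Under these conditions the Paley–Wiener theorem [14] states that $1/m=1/g+\hat r$ for some $r\in L^1(0,\infty)$. Inversion in a Banach algebra is continuous, so the kernels $r$ form a compact subset of $L^1$.

Thus $A^0=\tilde w/g+r*\tilde w$ is $O(\|X_0\|)$ and converges to a limit $A^0_\infty$ at a uniform rate. Subtracting $A^0_\infty$ from $A^0$ changes $X^0_t(\varphi)$ by $k_\varphi(t)A^0_\infty$. The claim now follows from (9) and (11). ∎

We now include the fluctuations. Fix $T\ge2$ with $12C_0\varpi(T)\le1$. Let $\nu\ge N^{-1/2}$ be sufficiently small, and set

$$
\delta=\nu^{0.99},\qquad\theta=\nu^{0.98},\qquad t_0=\nu^{0.4},\qquad r_0=\nu^{0.8}.
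$$

The notation $O_*(\lambda)$ stands for a random variable whose $L^p$ norm is at most $C_p\lambda$ for every finite $p$, with $C_p$ independent of $N$ and $\nu$. An event has *overwhelming probability* if it fails with probability $O(\nu^d)$ for every $d$.

For the moment let $\alpha_t\in[0,1]$ be any adapted control. Put

$$
A_t=\int_0^t(\alpha_s-\beta)\,ds,\qquad X_t=\mu_t-\rho_\beta.
$$

Itô's formula applied to $\mu_s(P_{t-s}\varphi)$ gives

$$
X_t(\varphi)=k_\varphi(0)A_t+S_t(\varphi)+Z_t(\varphi),\tag{16}
$$

where

$$
S_t(\varphi)=X_0(P_t\varphi)+(k'_\varphi*A)_t+R_t(\varphi),\qquad
R_t(\varphi)=\int_0^tX_s(FD_{t-s}\varphi)\,dA_s,
$$

$$
Z_t(\varphi)=\frac{\sqrt2}N\sum_i\int_0^tD_{t-s}\varphi(x_i(s))\,dW_i(s).
$$

We also put

$$
I_t(\varphi)=\int_0^tX_s(\varphi)\,dA_s,\qquad \Gamma(\varphi,\chi)=\sum_{z\in\{0,a\}}\rho_\beta(z)[\varphi]_z[\chi]_z .
$$

**Lemma 4.** *Suppose that $\|X_0\|\le\theta$ and $|A|\le\theta$ on $[0,T]$.*

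*(i) For $\|\varphi\|_{BV}\le1$ and $t\le T$, we have $Z_t(\varphi)=O_*(\nu)$ and $X_t(\varphi)=O_*(\theta)$.*

*(ii) Let $\|\varphi\|_{PL},\|\chi\|_{PL}\le1$, let $t,t'\in[t_0,T]$, and let $r=|t-t'|\le r_0$. The covariation of the stochastic integrals $Z_t(\varphi)$ and $Z_{t'}(\chi)$ is*

$$
\frac1N\int_r^{t+t'}\gamma(v)\,dv+O_*\!\left(\frac{\theta\ln(1/\nu)}N\right),\qquad
\gamma(v)=\frac{\Gamma(\varphi,\chi)}{\sqrt{4\pi v}}+O(1),\tag{17}
$$

*with $\gamma$ deterministic and independent of $t,t'$. Moreover,*

$$
Z_t(\varphi)-Z_{t'}(\varphi)=O_*(\nu r^{1/4}+\nu^{1.4}),\qquad S_t(\varphi)-S_{t'}(\varphi)=O_*(\theta r^{1/2}).\tag{18}
$$

*(iii) For $\|\varphi\|_{PL}\le1$ and $t\in[t_0,T]$, we have $I_t(\varphi)=\int_{t_0}^tZ_s(\varphi)\,dA_s+O_*(\nu^{1.38})$.*

*(iv) For $\|\varphi\|_{BV}\le1$ and $t\le T$, we have $R_t(\varphi)=O_*(\nu)$.*

*Proof.* (i) By Itô's formula for one particle and (9), each of the $N$ martingales in $Z_t(\varphi)$ is bounded by a constant. Their quadratic variations thus have bounded moments. The martingales are orthogonal, so the Burkholder–Davis–Gundy inequality gives $Z_t(\varphi)=O_*(N^{-1/2})$.

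Let $n(t)$ be the supremum of $\|X_s(\varphi)\|_{L^p}$ over $s\le t$ and $\|\varphi\|_{BV}\le1$. By (9), (11) and (16),

$$
n(t)\le C\theta+C\int_0^t(t-s)^{-1/2}n(s)\,ds.
$$

Gronwall's inequality gives $n(T)\le C\theta$.

(ii) The covariation is $\frac2N\int_0^{t\wedge t'}\mu_s(\Psi_s)\,ds$, where $\Psi_s=D_{t-s}\varphi\,D_{t'-s}\chi$. By self-adjointness, $\rho_\beta(\Psi_s)=\gamma(t+t'-2s)$, with $\gamma(v)=\rho_\beta(D_{v/2}\varphi\,D_{v/2}\chi)$. Its expansion follows from (9) and (10).

To bound the remainder, let $u=t\wedge t'-s$. Part (i) gives $X_s(\Psi_s)=O_*(\theta/u)$, which we use for $u\ge\nu^{8p}$. For smaller $u$, Girsanov's theorem for one particle and the Cauchy–Schwarz inequality give

$$
E|\Psi_s(x_i(s))|^p\le Cs^{-1/4}\Big(\int|\Psi_s|^{2p}dx\Big)^{1/2}.
$$

By (9), it follows that $\|X_s(\Psi_s)\|_{L^p}\le Cs^{-1/(4p)}u^{-1+1/(4p)}$. Its integral over $u\le\nu^{8p}$ is $O(\theta)$. This proves (17), and the Burkholder–Davis–Gundy inequality then gives the bound on $Z$ in (18).

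The first term of $S$ changes by at most $C\theta r/t_0\le C\theta r^{1/2}$. By (9), (11) and (i), the other two change in $L^p$ by at most

$$
C\theta\int_0^\infty\min(u^{-1/2},ru^{-3/2})\,du\le C\theta r^{1/2}.
$$

(iii) Suppose that a process $U$ is $O_*(\theta)$ on a subinterval of $[0,T]$, and that its increments over times at most $r$ are $O_*(w)$. Freezing $U$ on a grid of mesh $r$ and summing by parts gives

$$
\int U\,dA=O_*(w+\theta w/r+\theta^2).\tag{19}
$$

With $r=\theta$, this shows that $\int_{t_0}^tS\,dA=O_*(\theta^{3/2})$. Also $\int A\,dA=O(\theta^2)$, and the interval $[0,t_0]$ contributes $O_*(\theta t_0)$. This proves (iii).

(iv) Apply (19) to $Z$ with $r=\theta$. Together with (iii), this gives $I_t(\chi)=O_*(\nu^{1.2}\|\chi\|_{PL})$ for all $t\le T$.

In $R_t(\varphi)$, the times after $t_1=(t-\nu^{0.1})^+$ contribute $O_*(\theta\nu^{0.05})=O_*(\nu)$. With $\chi_s=FD_{t-s}\varphi$, the rest equals

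$$
I_{t_1}(\chi_{t_1})-\int_0^{t_1}I_s(\partial_s\chi_s)\,ds.
$$

By (9), this is $O_*(\nu^{1.1})$. ∎

We return to the feedback rule. Start from a $(\beta,\delta)$-centered configuration, and run (1) until the first time $\zeta$ at which $|A|=\theta$. After $\zeta$, set $\alpha=\beta$. Lemmas 5 and 6 concern this modified process, to which Lemma 4 applies. Equation (16) becomes

$$
f_t=\xi_t-gA_t,\qquad \xi_t=S_t(F)+Z_t(F).
$$

**Lemma 5.** *With overwhelming probability, $\zeta>T$ and $\mu_T$ is $(\beta',\delta/2)$-centered, with $\beta'=\beta+O(\delta)$ given by (14). Moreover,*

$$
f_t=O_*(\nu^{4/3})\qquad(2t_0\le t\le T).\tag{20}
$$

*Proof.* By Lemma 4 and Markov's inequality, with overwhelming probability the set of times $t\le T$ at which $|R_t(F)+Z_t(F)|>\delta$ has measure at most $\delta$. Put $A^*_t=\max_{s\le t}|A_s|$. For $s\le t$ outside this set,

$$
|\xi_s|\le\Xi_t:=C\delta+C\int_0^t(t-u)^{-1/2}A^*_u\,du .
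$$

At such times the feedback does not let $|A_s|$ increase if $g|A_s|>\Xi_t$. Since $|\dot A|\le1$, we get $A_t^*\le\Xi_t/g+\delta$. Gronwall's inequality gives $A^*_T\le C\delta<\theta$, so $\zeta>T$.

For (20), let $c_0=\min(\beta,1-\beta)$ and $\nu^{4/3}\le\lambda\le\nu^{0.9}$. Define

$$
\mathcal E=\{r\in[0,r_0]:|\xi_t-\xi_{t-r}|>\lambda/2+gc_0r\},\qquad w(r)=g(A_t-A_{t-r}-c_0r).
$$

Suppose that $\zeta>T$, $f_t>\lambda$ and $g|\mathcal E|<\lambda/2$. For $r\notin\mathcal E$ we have $f_{t-r}>\lambda/2+w(r)$. As long as $w\ge-\lambda/2$, the potential is therefore on at these times, and $w'\ge0$. On $\mathcal E$ we still have $w'\ge-g$. Hence $w\ge-g|\mathcal E|$ on all of $[0,r_0]$. This implies $2\theta\ge c_0r_0-\lambda/(2g)$, which is false for small $\nu$. The case $f_t<-\lambda$ is symmetric.

By (18), $P(r\in\mathcal E)\le C_p\nu^p(\lambda+r)^{-3p/4}$. Thus, for all $p\ge2$ and all $d$,

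$$
P(|f_t|>\lambda)\le\frac{2g}\lambda E|\mathcal E|+O(\nu^d)\le C_p\left(\frac{\nu^{4/3}}\lambda\right)^{3p/4}+O(\nu^d).
$$

Since $f$ is bounded, (20) follows.

Finally, comparison with (15) gives

$$
g(A-A^0)-k'*(A-A^0)=R(F)+Z(F)-f .
$$

The right side is $O_*(\theta)$ before time $2t_0$ and $O_*(\nu)$ afterwards. By Gronwall's inequality the same holds for $A-A^0$, because $\theta t_0^{1/2}\le\nu$. Hence $X_T(\varphi)=X_T^0(\varphi)+O_*(\nu)$ for $\|\varphi\|_{BV}\le1$.

Apply this to all arcs with endpoints on a grid of mesh at most $\nu$, and enclose any other arc between two of them. With overwhelming probability, $\|X_T\|\le3\varpi(T)\delta+\nu^{0.995}$. Equation (14) and the choice of $T$ finish the proof. ∎

The drift along the family of profiles comes from the following averages.

**Lemma 6.** *Take $\nu=N^{-1/2}$ and $\epsilon=\nu^{4/3}=N^{-2/3}$. Uniformly over $\beta\in J$ and $(\beta,\delta)$-centered initial configurations,*

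$$
E\int_0^Tf_t^+dt=T\epsilon\,[\Lambda(\beta)M(\beta)+o(1)],\qquad
E\int_0^Tf_t^-dt=T\epsilon\,[\Lambda(\beta)M(1-\beta)+o(1)].
$$

*Also $E\,I_T(\chi)=o(\epsilon)$, uniformly over $\|\chi\|_{PL}\le1$ with $\Gamma(F,\chi)=0$.*

*Proof.* Take any sequence of such data and any times $t=t(N)\in[3t_0,T-t_0]$. Passing to a subsequence, we may assume that $\beta$ and $\Gamma(\chi,\chi)$ converge. Define

$$
Y^N(u)=\frac{f_{t+\epsilon u}}\epsilon,\qquad A^N(u)=\frac{A_{t+\epsilon u}-A_t}\epsilon,
$$

$$
B^N(u)=\frac{\xi_{t+\epsilon u}-\xi_t}\epsilon,\qquad \tilde B^N(u)=\frac{Z_{t+\epsilon u}(\chi)-Z_t(\chi)}\epsilon .
$$

The contribution of $S$ to $B^N$ is $O_*(\theta\epsilon^{-1/2})$, which tends to zero. Since $N^{-1}=\epsilon^{3/2}$, Eq. (17) shows that the covariations of the rescaled stochastic integrals converge to constants. By the martingale central limit theorem, $(B^N,\tilde B^N)$ converges in finite-dimensional distributions to a centered Gaussian pair $(\sigma B,\tilde B)$. Here $B$ is as in (2), and

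$$
\sigma^2=\frac{2\Gamma(F,F)}{\sqrt\pi}=\frac{4\Delta^2h\coth h}{\sqrt\pi}.
$$

The two limits are independent because $\Gamma(F,\chi)=0$. By (18), the rescaled increments are $O_*(|u-u'|^{1/4}+o(1))$. Approximation by step functions therefore gives convergence in law in $L^2_{\rm loc}(\mathbb R)$.

The paths $A^N$ are $1$-Lipschitz, and $Y^N(0)$ is tight by (20). Along a further subsequence, realize the joint convergence almost surely. The limit

$$
Y(u)=Y(0)+\sigma B(u)-gA^\infty(u)
$$

is continuous. Since $Y^N$ converges in $L^2_{\rm loc}$ and $\dot A^N$ converges weakly, $\dot A^\infty+\beta$ equals $1$ almost everywhere on $\{Y>0\}$ and $0$ almost everywhere on $\{Y<0\}$.

By (20), $E\int_n^{n+1}Y^2du$ is bounded in $n$. Fatou's lemma gives $\liminf_{u\to-\infty}|Y(u)|<\infty$. Since $\Lambda^3=\sigma^4/g$, Lemma 1 and scaling show that $Y$ is a function of $B$ and has the law of $\Lambda Y_\beta(gu/\Lambda)$.

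The bound (20) supplies uniform integrability. The omitted time intervals contribute $O(\theta t_0)=o(\epsilon)$. This proves the formulas for $f^\pm$.

The path $A^\infty$ is also a function of $B$, so it is independent of $\tilde B$. Hence, for each fixed $L\ge1$,

$$
E\int_0^L\tilde B^N\,dA^N\to0.\tag{21}
$$

By Lemma 4(iii), it remains to estimate $E\int Z_s(\chi)\,dA_s$. We use Young's dyadic argument [15]. Choose $r_1=2^nL\epsilon$ in $(r_0/2,r_0]$. At a cost $o(\epsilon)$, restrict the integral to a maximal subinterval of $[3t_0,T-t_0]$ whose length is a multiple of $r_1$. Let $\Sigma(r)$ be its left Riemann sum of mesh $r$.

By (18) and (20), increments of $A$ and $Z$ over a time $r\in[\epsilon,r_0]$ are $O_*(\nu r^{1/4})$. The difference $\Sigma(r)-\Sigma(2r)$ is a sum of $O(1/r)$ products of two such increments. Summing over dyadic scales gives

$$
E|\Sigma(L\epsilon)-\Sigma(r_1)|\le C\nu^2(L\epsilon)^{-1/2}=CL^{-1/2}\epsilon .
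$$

Summation by parts gives $E|\Sigma(r_1)|\le C\theta\nu r_0^{-3/4}=o(\epsilon)$. Finally, $\int Z\,dA-\Sigma(L\epsilon)$ is a sum of $O(1/\epsilon)$ terms, each of mean $o(\epsilon^2)$ by (21). Let $N\to\infty$ and then $L\to\infty$. ∎

*Proof of the Theorem.* Consider first one block of length $T$, with $\nu=N^{-1/2}$. Itô's formula and (13) give

$$
E\,X_T(\phi_\beta)=E\int_0^T\alpha_tf_t\,dt-E\,I_T(F\hat\rho_\beta).
$$

Since $\rho_\beta\hat\rho_\beta=(h/\sinh h)^2$, we have $\Gamma(F,F\hat\rho_\beta)/\Gamma(F,F)=2h/\sinh2h$. Hence

$$
F\hat\rho_\beta=\frac{2h}{\sinh2h}\,F+\chi,\qquad\Gamma(F,\chi)=0 .
$$

On the event $\zeta>T$,

$$
\alpha_tf_t=f_t^+,\qquad I_T(F)=\int_0^T\big[(1-\beta)f_t^++\beta f_t^-\big]dt .
$$

Let $\mathcal G$ denote the right side of (4), and put $\beta'=\beta$ on the exceptional event of Lemma 5. Lemma 6 and (14) now give, since $\delta^2=o(\epsilon)$,

$$
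E(\beta'-\beta)=T\epsilon\,[\mathcal G(\beta)+o(1)],\qquad|\beta'-\beta|\le C\delta .\tag{22}
$$

We now join the blocks. Weak convergence to a density is uniform on arcs. So by (14), $\mu_0$ is $(\beta_0+o(1),\delta_0)$-centered for some $\delta_0\to0$ with $\delta_0\ge N^{-0.495}$. Apply Lemma 5 and the Markov property on successive blocks, with

$$
\delta_{n+1}=\max(\delta_n/2,\,N^{-0.495}).
$$

After $O(\ln N)$ blocks we reach $\nu=N^{-1/2}$. In this first stage the failure probabilities, the changes of center and the expected integrals of $|f|$ are bounded by geometric series with sum $o(1)$.

From then on let $\beta^{(n)}$ be the successive centers. Stop if the event of Lemma 5 fails or if the center leaves $J$. There are polynomially many blocks, so the probability of a failure tends to zero. Until the stop, the modified process agrees with (1).

Fix $\tau_1<\infty$. By (22) and Azuma's inequality, the martingale part of the change in $\beta^{(n)}$ over at most $\tau_1/(T\epsilon)$ blocks exceeds $N^{-0.1}$ with probability at most $2\exp(-cN^{0.1})$. A union bound covers all such stretches at once. Compactness and forward uniqueness for (4) then show that, on every stretch, the centers follow a solution of (4) up to $o(1)$.

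These solutions move monotonically toward $\beta_*$. For large $\tau_1$ they end as close to it as we wish, uniformly over starting points in $J$. Consequently, with probability tending to one the center never leaves $J$, and

$$
\max_{nT\le t_N}\big|\beta^{(n)}-\beta(nT\epsilon)\big|\to0\quad\text{in probability.}
$$

Lemma 4(i), applied in the last block, gives the first limit in (6). The second follows because $\int\alpha\,dt=T\beta^{(n)}+O(\theta)$ on each block.

For the third, $x_{\rm cm}(t_N)-x_{\rm cm}(0)$ equals $\int_0^{t_N}f_t^+dt$ plus a Brownian term of variance $2t_N/N$. By Lemmas 6 and 4, each block contributes to the integral a conditional mean $T\epsilon[\Lambda(\beta^{(n)})M(\beta^{(n)})+o(1)]$ and a conditional variance $O(\theta^2)$. The total martingale fluctuation is $O(\theta\sqrt{t_N})=o(\epsilon t_N)$. Summing the conditional means proves (6). ∎

Equation (20) shows why the binomial approximation of [3] fails in this state. That approximation treats the particles as independent, so that the number on each slope fluctuates by $N^{1/2}$. The feedback holds this number to within order $N^{1/3}$ of the value at which the net force vanishes. The controller thus suppresses the fluctuation from which it draws the current.

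In summary, we have determined the large-$N$ evolution of the collective ratchet when the sawtooth opposes the feedback, for every barrier height and every such asymmetry. Ensembles started near $\rho_{\beta_0}$, with $0<\beta_0<1$, follow the single equation (4). They reach a state with duty ratio $\beta_*$ and velocity $v_*N^{-2/3}$, and remain there for longer than any fixed power of $N$.

Two problems remain open. First, our stability analysis is local. It does not cover the initial profiles $\beta_0=0$ and $\beta_0=1$, or data far from the Boltzmann family. We therefore have not proved that the same law holds when $t\to\infty$ is taken before $N\to\infty$. Second, we know no closed form for $M$. Computing this one function would give the temperature and the current of the selected state for all $a>1/2$ and all $V_0$.

---

[1] P. Reimann, Phys. Rep. **361**, 57 (2002).

[2] A. Ajdari and J. Prost, C. R. Acad. Sci. Paris II **315**, 1635 (1992); R. D. Astumian and M. Bier, Phys. Rev. Lett. **72**, 1766 (1994).

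[3] F. J. Cao, L. Dinis and J. M. R. Parrondo, Phys. Rev. Lett. **93**, 040603 (2004).

[4] L. Dinis, J. M. R. Parrondo and F. J. Cao, Europhys. Lett. **71**, 536 (2005); M. Feito and F. J. Cao, J. Stat. Mech. P01031 (2009); F. Roca, J. P. G. Villaluenga and L. Dinis, arXiv:1602.00469.

[5] B. J. Lopez, N. J. Kuwada, E. M. Craig, B. R. Long and H. Linke, Phys. Rev. Lett. **101**, 220601 (2008).

[6] M. Feito and F. J. Cao, *Transport reversal in a delayed feedback ratchet*, arXiv:0711.4784.

[7] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides* (Kluwer, 1988).

[8] D. J. W. Simpson and R. Kuske, arXiv:1204.5792 and arXiv:1404.6845.

[9] G. S. Katzenberger, Ann. Probab. **19**, 1587 (1991).

[10] T. E. Harris, J. Appl. Probab. **2**, 323 (1965); D. Dürr, S. Goldstein and J. L. Lebowitz, Commun. Pure Appl. Math. **38**, 573 (1985).

[11] A. Yu. Veretennikov, Math. USSR Sbornik **39**, 387 (1981).

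[12] R. M. Loynes, Proc. Cambridge Philos. Soc. **58**, 497 (1962).

[13] B. B. Mandelbrot and J. W. Van Ness, SIAM Rev. **10**, 422 (1968).

[14] G. Gripenberg, S.-O. Londen and O. Staffans, *Volterra Integral and Functional Equations* (Cambridge University Press, 1990), Chap. 2.

[15] L. C. Young, Acta Math. **67**, 251 (1936).
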